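# A short proof of the posterior spectrum and its critical scaling in linear Langevin networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error made in reconstructing the hidden nodes of a large, randomly coupled linear Langevin network from the trajectories of its observed nodes. Bravi and Sollich used a dynamical Plefka expansion to obtain an algebraic equation for the power spectrum of this error, and deduced its critical behaviour. We show that their equation is the normalized trace of the identity $HH^{-1}=1$, with $H$ the posterior precision matrix, evaluated by Gaussian integration by parts. This proves almost sure convergence in the thermodynamic limit for every coupling strength and degree of symmetry. After multiplication by a single factor the equation becomes monotone. This selects the physical root and yields the critical regions, the master curves and the power laws, with their prefactors.

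*Keywords: Inference, Langevin Dynamics, Random Matrices, Sum Rule, Critical Scaling*

## 1. Introduction

When only part of a stochastic network is monitored, the rest has to be inferred, and one would like to know how large the errors are and how long they persist. For linear dynamics with Gaussian mean-field couplings, Bravi and Sollich [1] reduced both questions to one algebraic equation for the posterior power spectrum, their equation (2.14). They then located two critical regions and found the scaling of the inference error and the relaxation time near each.

We know of two derivations of this equation for general coupling symmetry. The one in [1] starts from the extended Plefka expansion of a path integral [2, 3], which produces four coupled equations for a correlator, a response and two correlators of auxiliary fields. The one by Bravi, Opper and Sollich [4] uses an annealed average of a dynamical functional. Both are formal calculations. Reference [4] also gives a free probability argument, restricted to symmetric couplings.

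Here we work with a single matrix at a single frequency. Three integrations by parts and a sum rule give the equation, with no path integral, auxiliary fields or expansion. Two further remarks turn the calculation into a proof. The equation has a monotone form, so no stability analysis or choice of branch is needed. Also, the observations keep the precision matrix away from singularity, so no estimate of the least singular value of the hidden drift is needed.

The technique of combining integration by parts with the Poincaré inequality is standard [5], and the sum rule is familiar from derivations of the Marchenko–Pastur law [6]. The closest related results concern networks without observations. For independent couplings, the relevant resolvent equation is an instance of the information-plus-noise equation [7]. The corresponding covariance spectrum was studied in [8] and has a compact free probability derivation in [9, Appendix B]. Partially symmetric couplings are treated rigorously, by block resolvent methods, in [10, 11], and the approach to instability for independent couplings in [12].

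Section 2 contains the proof of the equation. Section 3 states its critical behaviour, which is proved in Appendices A and B. Appendix C extends the classical formula for the posterior covariance to networks with no stationary state.

## 2. A sum rule for networks with hidden nodes

### 2.1. Set up

The $N$ hidden variables $\mathbf x^{\rm b}$ and the $M$ observed variables $\mathbf x^{\rm s}$ evolve as

$$
\begin{aligned}
\partial_t\mathbf x^{\rm b}&=(-\lambda+J)\,\mathbf x^{\rm b}+K'\mathbf x^{\rm s}+\boldsymbol\xi^{\rm b},\\
\partial_t\mathbf x^{\rm s}&=(-\lambda+J')\,\mathbf x^{\rm s}+K\mathbf x^{\rm b}+\boldsymbol\xi^{\rm s},
\end{aligned}\tag{2.1}
$$

with independent white noises of variances $\sigma_{\rm b}^2$ and $\sigma_{\rm s}^2$. The matrices $J$ and $K$ are real, independent and centred Gaussian. The entries of $K$ are independent with variance $k^2/N$, while

$$\mathbb E\,J_{il}J_{mn}=\frac{j^2}{N}(\delta_{im}\delta_{ln}+\eta\,\delta_{in}\delta_{lm}),\qquad -1\le\eta\le1 .$$

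The matrices $J'$ and $K'$ are arbitrary. We use the parameters of [1],

$$\sigma=\sigma_{\rm b}k/\sigma_{\rm s},\qquad p=\lambda/\sigma,\qquad \gamma=j/\lambda,\qquad \alpha=\lim M/N,$$

and abbreviate

$$g=\gamma p,\qquad a=1+\eta,\qquad b=1-\eta .$$

Measure time in units of $1/\sigma$, and $\mathbf x^{\rm b},\mathbf x^{\rm s}$ in units of $\sigma_{\rm b}/\sqrt\sigma$ and $\sigma_{\rm s}/\sqrt\sigma$. This sets $k=\sigma_{\rm b}=\sigma_{\rm s}=1$, $\lambda=p$ and $j=g$. The frequency in these units is $\Omega=\omega/\sigma$.

Let $D$ be the full drift matrix in (2.1). In a stationary state the spectral density matrix of the network has inverse $(\mathrm i\Omega-D)^*(\mathrm i\Omega-D)$. Conditioning on the observed trajectory replaces the spectral density by its Schur complement, which is the classical Wiener smoothing formula [13]. Equivalently, one keeps the hidden block of the inverse. The posterior spectral density is therefore $H(\Omega)^{-1}$, where

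$$H(\Omega)=A^*A+K^{T}K,\qquad A=\zeta-J,\qquad \zeta=p+\mathrm i\Omega. \tag{2.2}$$

The same matrix describes the interior of a long observation window whether or not $D$ is stable (Appendix C).

Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ for square matrices of any size. The power spectrum of the inference errors is $\mathcal C_N(\Omega)=\operatorname{tr}H(\Omega)^{-1}$. Any spectrum $\mathcal C$ defines a correlation function, an inference error and a relaxation time by

$$C(t)=\frac1{2\pi}\int_{-\infty}^\infty\mathcal C(\Omega)\,e^{\mathrm i\Omega t}\,d\Omega,\qquad \mathcal C_0=C(0),\qquad \mathcal T^2=-\frac{\mathcal C''(0)}{2\,\mathcal C(0)} .$$

In the original units the spectrum is $\sigma_{\rm s}^2\mathcal C/k^2$, the error is $\sigma_{\rm s}\sigma_{\rm b}\mathcal C_0/k$ and the relaxation time is $\mathcal T/\sigma$.

### 2.2. Thermodynamic limit

**Theorem.** *Let $p>0$, $\gamma\ge0$, $-1\le\eta\le1$ and $\alpha>0$. For every real $\Omega$ the equation*

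$$1=\frac{\alpha c}{1+c}+\frac{g^2c}{1+g^2c}+\frac{p^2c}{(1+ag^2c)^2}+\frac{\Omega^2c}{(1+bg^2c)^2}\tag{2.3}$$

*has exactly one positive root $c=\mathcal C(\Omega)$. Almost surely, $\mathcal C_N\to\mathcal C$ locally uniformly together with all derivatives. Moreover the correlation function, inference error and relaxation time of $\mathcal C_N$ converge to those of $\mathcal C$.*

Equation (2.3) is equation (2.14) of [1] at $z=\mathrm i\omega$, in dimensionless form. The proof uses three textbook facts.

* For a centred Gaussian vector $X$ and a smooth $f$ with bounded gradient, $\mathbb E\,X_if=\sum_l\mathbb E[X_iX_l]\,\mathbb E\,\partial_lf$ [5].
* If $X$ is standard Gaussian, then $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ (the Poincaré inequality [5]).
* The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, all lie within $\sqrt m+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [14, Theorem II.13].

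We may realize $J$ as $g[\sqrt a\,(X+X^T)+\sqrt b\,(X-X^T)]/(2\sqrt N)$ with $X$ a standard Gaussian matrix. By the third fact, almost surely $\|J\|\le5g$ and $\|K\|\le2+\sqrt\alpha$ for all large $N$.

#### 2.2.1. The sum rule

In this step and the next we also allow $\alpha=0$. Fix $\nu>0$, put $G=(H+\nu)^{-1}$ and define

$$c=\operatorname{tr}G,\qquad r=\operatorname{tr}AG,\qquad s=\operatorname{tr}AGA^*,\qquad u=\operatorname{tr}KGK^T .$$

The trace of $(H+\nu)G=1$ is

$$s+u+\nu c=1. \tag{2.4}$$

These four traces are bounded and self-averaging. Indeed, $\|PGQ^*\|\le\max(1,1/\nu)$ for all $P,Q\in\{1,A,K\}$. Since $dG=-G\,dH\,G$, the differential of each trace is a sum of at most six terms $\operatorname{tr}(B\,dZ)$, with $\|B\|=O(1)$ and $Z\in\{J,J^T,K,K^T\}$. Each such term is at most $N^{-1/2}\|B\|\,\|dZ\|_{\rm HS}$ in modulus. The traces are thus $O(1/N)$-Lipschitz in the underlying standard Gaussians, and their variances are $O(N^{-2})$. In particular, the mean of a product of two of them factorizes as $N\to\infty$.

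Now integrate by parts in $\operatorname{tr}JGB=N^{-1}\sum_{il}J_{il}(GB)_{li}$, for $B=1$ and $B=A^*$. This replaces $J_{il}$ by $(g^2/N)(\partial_{il}+\eta\,\partial_{li})$, where $\partial_{il}$ differentiates in the entry $J_{il}$ alone. With $E_{il}$ the matrix units, $\partial_{il}G=G(E_{li}A+A^*E_{il})G$, so

$$
\begin{aligned}
((\partial_{il}G)B)_{li}&=G_{ll}\,(AGB)_{ii}+(GA^*)_{li}(GB)_{li},\\
((\partial_{li}G)B)_{li}&=(GA^*)_{ll}\,(GB)_{ii}+G_{li}(AGB)_{li}.
\end{aligned}
$$

The first terms sum to products of traces. The second terms are negligible, because $N^{-2}|\sum_{il}P_{li}Q_{li}|\le\|P\|\|Q\|/N$. For $B=A^*$ there are also the terms $(G\,\partial_{il}A^*)_{li}=-G_{ll}$ and $(G\,\partial_{li}A^*)_{li}=-G_{ll}\delta_{il}$, of which the second is negligible.

In the same way, for $u=N^{-1}\sum_{ml}K_{ml}(GK^T)_{lm}$ we use

$$\frac{\partial (GK^T)_{lm}}{\partial K_{ml}}=G_{ll}\,[1-(KGK^T)_{mm}]-[(GK^T)_{lm}]^2 ,$$

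whose last term is again negligible.

Since $J=\zeta-A$, every limit point of the four means, still written $(c,r,s,u)$, satisfies (2.4) and

$$\zeta c-r=g^2c\,(r+\eta\bar r),\qquad \zeta\bar r-s=g^2(cs-c+\eta\bar r^2),\qquad u=c\,(\alpha-u). \tag{2.5}$$

Given $c\ge0$, these can be solved one after another. The real and imaginary parts of the first give

$$r=c\rho,\qquad \rho=\frac{p}{1+ag^2c}+\frac{\mathrm i\Omega}{1+bg^2c},$$

and hence $\zeta-\eta g^2\bar r=(1+g^2c)\rho$. The other two then give

$$s=\frac{g^2c}{1+g^2c}+c|\rho|^2,\qquad u=\frac{\alpha c}{1+c}.$$

So the sum rule (2.4) is exactly (2.3), with the extra term $\nu c$ on the right.

#### 2.2.2. Uniqueness

Move $g^2c/(1+g^2c)$ to the left and multiply by $1+g^2c$. The equation becomes

$$1=F_\nu(c):=c\,(1+g^2c)\left[\nu+\frac{\alpha}{1+c}+\frac{p^2}{(1+ag^2c)^2}+\frac{\Omega^2}{(1+bg^2c)^2}\right]. \tag{2.6}$$

Because $a+b=2$,

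$$\frac{d}{dc}\,\frac{c\,(1+g^2c)}{(1+ag^2c)^2}=\frac{1+bg^2c}{(1+ag^2c)^3}>0, \tag{2.7}$$

and likewise with $a$ and $b$ exchanged. Hence $F_\nu$ increases strictly from $F_\nu(0)=0$. It is unbounded if $\nu>0$ or $\alpha>0$. There is then a unique positive root $c_\nu$, and monotonicity makes it continuous in all parameters, including $\nu\ge0$.

For $\nu>0$ it follows that $\mathbb E\operatorname{tr}G\to c_\nu$. The variances are summable, so

$$\operatorname{tr}(H+\nu)^{-1}\to c_\nu\quad\text{almost surely.} \tag{2.8}$$

#### 2.2.3. Removing the regulator

Let $\alpha>0$. We claim that there is a constant $L$ such that, almost surely, for all large $N$,

$$\|H(\Omega)^{-1}\|\le \frac{L}{1+\Omega^2}\qquad\text{for all real }\Omega. \tag{2.9}$$

The reason is that $A$ is small on only a few directions, and the independent matrix $K$ detects all of them.

The claim is clear for $g=0$, so let $g>0$ and first fix $\Omega$. Let $V$ be spanned by the eigenvectors of $A^*A$ with eigenvalue below $\nu$. Equation (2.6) implies $\nu g^2c_\nu^2\le1$. Applying (2.8) with $K$ absent, we get

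$$\frac{\dim V}{N}\le2\nu\operatorname{tr}(A^*A+\nu)^{-1}\le\frac{2\sqrt\nu}{g}+o(1).$$

Choose $\sqrt\nu=\alpha g/20$. Then $W=V+\overline V$ has dimension at most $\alpha N/4$ for large $N$. It has a real orthonormal basis depending only on $J$, in which the restriction of $\sqrt N K$ is a standard Gaussian $M\times\dim W$ matrix. By the third fact and the Borel–Cantelli lemma, for large $N$ we have $|Kv|\ge\frac13\sqrt\alpha\,|v|$ on $W$.

Split an arbitrary vector as $v=v_1+v_2$, with $v_1\in W$ and $v_2\in W^\perp\subset V^\perp$. Then

$$\sqrt\nu\,|v_2|\le|Av|,\qquad \tfrac13\sqrt\alpha\,|v_1|\le|Kv|+\|K\|\,|v_2| .$$

Since $v^*Hv=|Av|^2+|Kv|^2$, the least eigenvalue of $H$ is bounded below by a positive constant depending only on $\alpha$ and $g$. The square root of this eigenvalue is $1$-Lipschitz in $\Omega$ and at least $|\Omega|-\|J\|$. Using the bound on a sufficiently fine finite grid of frequencies therefore proves (2.9).

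By (2.9), $0\le\mathcal C_N-\operatorname{tr}(H+\nu)^{-1}\le\nu L^2$ for every $\nu>0$. Letting $N\to\infty$ and then $\nu\to0$ along a sequence gives $\mathcal C_N(\Omega)\to\mathcal C(\Omega)$ at all rational $\Omega$, almost surely. As $H$ is quadratic in $\Omega$ with bounded coefficients, (2.9) also bounds each derivative of $\mathcal C_N$ on compact sets, uniformly in $N$. The Arzelà–Ascoli theorem gives locally uniform convergence with all derivatives, and so convergence of the relaxation time. Finally, (2.9) permits dominated convergence in the integral defining $C(t)$. ∎

### 2.3. Comparison with known results

The order parameters of the Plefka expansion are the traces above. Substitution shows that at $\nu=0$ the quantities $\mathcal C=c$, $\mathcal R=g\bar r$ and $\mathcal B=-u$ solve the system (3.2) of [1].

The equivalence of all hidden nodes, used in [1], also follows. By orthogonal invariance, $(H^{-1})_{ii}-\mathcal C_N$ has the law of $e^TH^{-1}e-\mathcal C_N$, with $e$ an independent uniform unit vector. Given $H$, this has mean zero and variance $O(\|H^{-1}\|^2/N)$. Thus each single-node spectrum converges to $\mathcal C$ in probability. The bound (2.9) also shows that the convention for the $O(1/N)$ variance of $J_{ii}$ is immaterial, since it changes $J$ by $o(1)$ in norm.

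#### 2.3.1. $\alpha=0$

Let $\gamma<\gamma_c:=1/(1+\eta)$. Then (2.6) still has a positive root at $\alpha=\nu=0$, and $\mathcal C$ tends to it as $\alpha\to0$. This is the sense in which [1] recovers the unobserved dynamics of [3].

One may also set $M=0$ from the start. For this boundary case alone we quote [10, Theorem 2.10], taking the matrices $\sqrt NJ$ to be corners of one infinite array. It states that for every $\delta>0$, almost surely for large $N$, the least singular value of $J/g-z$ exceeds a positive constant for all $z$ at distance at least $\delta$ from the filled ellipse with real and imaginary semi-axes $a$ and $b$. On the line $\operatorname{Re}z=1/\gamma>a$ this gives (2.9), and the rest of the proof is unchanged.

#### 2.3.2. $j=0$

Here $\mathcal C=m(p^2+\Omega^2)$, where $m(q)$ is the positive root of $1=\alpha m/(1+m)+qm$:

$$m(q)=\frac{-(\delta\alpha+q)+\sqrt{(\delta\alpha+q)^2+4q}}{2q},\qquad \delta\alpha=\alpha-1. \tag{2.10}$$

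This is the Marchenko–Pastur expression found in [4].

#### 2.3.3. $\eta=1$

With $a=2$ and $b=0$, equation (2.3) reduces to the quintic obtained in [4] by adding R-transforms.

## 3. Critical regions

We now describe the limiting spectrum $\mathcal C$, taking $\gamma>0$ since (2.10) covers $\gamma=0$. The regions, master curves and exponents are those of [1], with two ranges of validity amended in section 3.3. Throughout, $\sim$ means that the ratio of the two sides tends to one. We write

$$x=g^2\mathcal C(\Omega),\qquad x_0=g^2\mathcal C(0),\qquad w=\Omega/g .$$

At $\nu=0$, equation (2.6) then reads

$$\alpha h(x)+\gamma^{-2}\phi_a(x)+w^2\phi_b(x)=1,\qquad h(x)=\frac{x(1+x)}{g^2+x},\quad \phi_a(x)=\frac{x(1+x)}{(1+ax)^2}. \tag{3.1}$$

By monotonicity, $\mathcal C$ decreases with both $|\Omega|$ and $\alpha$.

### 3.1. Critical scaling

Set $\mathcal C=\infty$ when $F_0$ stays below one. Monotonicity makes $\mathcal C$ a continuous function with values in $(0,\infty]$, up to and including the boundaries $\alpha=0$ and $p=0$. At $\Omega=0$,

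$$F_0(\infty)=\begin{cases}\infty&p>0,\ \alpha>0,\\ (\gamma_c/\gamma)^2&p>0,\ \alpha=0,\\ \alpha&p=0.\end{cases}$$

So $\mathcal C(0)$ diverges exactly on the two regions

1. $\alpha=0$ and $\gamma\ge\gamma_c$;
2. $p=0$ and $\alpha\le1$.

We approach these in three ways.

* **Limit I:** $\alpha\to0$ and $\delta\gamma=\gamma_c-\gamma\to0$, with $\delta\gamma\ge0$ and $p$ fixed. The symmetry $\eta$ may vary, but stays away from $-1$, where $\gamma_c$ is infinite.
* **Limit II:** $p\to0$ and $\delta\alpha\to0$, with $\gamma,\eta$ fixed.
* **Limit III:** $p\to0$, with $\gamma,\eta$ and $0<\alpha<1$ fixed.

No relation between the small parameters is assumed unless stated.

### 3.2. Power spectrum master curves

In limit I, as $\Omega\to0$ at any rate, $x$ is asymptotic to the positive root of

$$\frac1{a^2x^2}+\frac b{ax}=2a\,\delta\gamma+\alpha x+\frac{a^2\Omega^2}{p^2}\,\frac{x^2}{(1+bx)^2}. \tag{3.2}$$

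This one equation contains the three master curves of [1, Appendix A.1].

For $\eta=1$, put $\bar{\mathcal C}=p^2\sqrt{\delta\gamma}\,\mathcal C$, $\bar\alpha=\alpha/(16\,\delta\gamma^{3/2})$ and $\bar\Omega=\Omega/(2p\,\delta\gamma)$. Then (3.2) is

$$\bar{\mathcal C}^{-2}=1+\bar\alpha\bar{\mathcal C}+\tfrac14\bar\Omega^2\bar{\mathcal C}^2 .$$

For fixed $|\eta|<1$ we have $bx\to\infty$. Put $\bar{\mathcal C}=2p^2\delta\gamma\,\mathcal C/b$, $\bar\alpha=\alpha b/(4a^3\delta\gamma^2)$ and $\bar\Omega^2=a\Omega^2/(2p^2b^2\delta\gamma)$. Then (3.2) becomes

$$\bar{\mathcal C}^{-1}=1+\bar\alpha\bar{\mathcal C}+\bar\Omega^2 .$$

For the crossover, keep $\bar\epsilon=b/\sqrt{\delta\gamma}$ fixed and put $y=2p^2\sqrt{\delta\gamma}\,\mathcal C$. Then (3.2) becomes

$$\frac4{y^2}+\frac{\bar\epsilon}{y}=1+\frac{\alpha\,y}{32\,\delta\gamma^{3/2}}+\frac{\Omega^2}{p^2\delta\gamma^2}\,\frac{y^2}{(8+\bar\epsilon y)^2}.$$

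In limit II the hidden couplings merely shift the decay rate from $p$ to $\Omega_*=p\sqrt{1+\gamma^2}$. That is, $\mathcal C(\Omega)\sim m(\Omega_*^2+\Omega^2)$ uniformly in $\Omega$, for every $\eta$. As $\Omega\to0$ this gives the master curve

$$\mathcal C(\Omega)\sim\hat m(\Omega_*^2+\Omega^2),\qquad \hat m(q)=\frac{-\delta\alpha+\sqrt{\delta\alpha^2+4q}}{2q}. \tag{3.3}$$

In limit III, at fixed $w$, the variable $x$ converges to the positive root $x_*(w)$ of

$$\alpha(1+x)+\gamma^{-2}\phi_a(x)+w^2\phi_b(x)=1. \tag{3.4}$$

### 3.3. Relaxation time for $\gamma\to\gamma_c$ and $\alpha\to0$

Throughout limit I,

$$p^2\mathcal T^2\sim\frac{a^3x_0^4}{(1+bx_0)^2\,(1+bx_0+a\alpha x_0^3)}, \tag{3.5}$$

with $x_0$ given asymptotically by (3.2) at $\Omega=0$. In particular,

$$p\,\mathcal T\sim\frac4{\sqrt3}\,(4\alpha)^{-2/3}\qquad(\eta=1,\ \ \delta\gamma^{3/2}\ll\alpha), \tag{3.6}$$

$$p\,\mathcal T\sim\frac1b\sqrt{\frac a2}\left(\delta\gamma^2+\frac{b\,\alpha}{a^3}\right)^{-1/4}\qquad(|\eta|<1\text{ fixed}). \tag{3.7}$$

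The latter is the $\alpha^{-1/4}$ law when $\delta\gamma^2\ll\alpha$. If $b\to0$ with $\delta\gamma\ll b^2$ and $\alpha/b^3$ fixed, the two laws are joined by

$$p\,b^2\,\mathcal T\to\frac{4z^2}{(1+z)\sqrt{3+4z}},\qquad\text{where }z>0\text{ solves}\quad\frac{1+2z}{4z^3}=\frac\alpha{b^3}. \tag{3.8}$$

Two details differ from [1]. The range quoted there for (3.6) is $\delta\gamma^2<\alpha$, but (3.5) is independent of $\alpha$ to leading order until $\alpha$ reaches $\delta\gamma^{3/2}$. Also, (3.8) places the crossover at $\alpha$ of order $(1-\eta)^3$. In the variables of [1] this is $\bar\alpha$ of order $\bar\epsilon^4$, rather than the $\bar\epsilon^2$ quoted there. Both amendments agree with the master curves of [1].

### 3.4. Relaxation time for $p\to0$

In limit II,

$$\mathcal T^{-2}\sim\Omega_*^2+\tfrac14\Big(\delta\alpha+\sqrt{\delta\alpha^2+4\Omega_*^2}\Big)^2. \tag{3.9}$$

Hence $\mathcal T\sim1/\delta\alpha$ for $p\ll\alpha-1$, and $\mathcal T$ reaches the plateau $1/\Omega_*$ for $p\ll1-\alpha$.

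In limit III,

$$p^2\mathcal T^2\to\frac{\phi_b(x)}{x\,[\alpha\gamma^2+\phi_a'(x)]}\qquad\text{at }x=x_*(0). \tag{3.10}$$

For $\eta=-1$ this limit increases with $\alpha$, for every $\gamma$. This is the anomalous trend seen numerically in [1].

### 3.5. Correlation functions

At fixed scaling variables and nonzero rescaled time, the rescaled correlation function converges to the Fourier transform of the corresponding master curve. For example, in limit II with $|\delta\alpha|\ll p$ the master curve is $(\Omega_*^2+\Omega^2)^{-1/2}$. So at fixed $\Omega_*t\ne0$,

$$C(t)\to\pi^{-1}K_0(\Omega_*|t|),$$

where $K_0$ is the modified Bessel function.

### 3.6. Equal time posterior variance for $\gamma\to\gamma_c$ and $\alpha\to0$

For $\eta=1$ the inference error stays finite in limit I, with $\mathcal C_0\to1/p$. For fixed $|\eta|<1$ it diverges as

$$\mathcal C_0\sim\frac{\sqrt{ab^3x_0}}{\pi p}\int_0^1\sqrt{\frac{(1-y)(1+\mu y)}{y}}\;dy,\qquad \mu=\frac{a\alpha x_0^2}{b}. \tag{3.11}$$

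When $\delta\gamma^2\ll\alpha$, equation (3.2) gives $\mu\to1$. With $\mathrm B$ the beta function, (3.11) then becomes

$$\mathcal C_0\sim\frac{\mathrm B(\frac14,\frac32)}{2\pi p}\,(1-\eta)^{7/4}(1+\eta)^{1/4}\,\alpha^{-1/4}. \tag{3.12}$$

### 3.7. Equal time posterior variance for $p\to0$

In limit II,

$$\mathcal C_0\sim\frac{(1-\alpha)_+}{2\,\Omega_*}+\frac1\pi\ln\frac1{|\delta\alpha|+\Omega_*}, \tag{3.13}$$

where $(\cdot)_+$ is the positive part. This contains both the linear dependence on $1-\alpha$ below $\alpha=1$ and the logarithmic dependence above it. The subleading term is given by (B.3). In limit III,

$$p\,\mathcal C_0\to\frac1{\pi\gamma}\int_0^\infty x_*(w)\,dw. \tag{3.14}$$

## 4. Conclusion

The equation for the posterior spectrum is a sum rule. The observations account for a share $\alpha\mathcal C/(1+\mathcal C)$ of the trace $\operatorname{tr}HH^{-1}=1$, and the hidden dynamics for the remainder. Integration by parts computes both shares, and the monotone form (2.6) determines the root and its singularities.

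All critical limits here are taken after $N\to\infty$, as in [1]. It would be interesting to let the distance to a critical region shrink with $N$, as was done without observations in [12].

## Appendix A. Scaling analysis: power spectra

### A.1. Master curves for $\gamma\to\gamma_c$ and $\alpha\to0$

Since $a+b=2$,

$$1-a^2\phi_a(x)=\frac{1+abx}{(1+ax)^2}. \tag{A.1}$$

With $\theta=a\gamma=1-a\,\delta\gamma$, equation (3.1) is therefore exactly

$$\theta^{-2}\,\frac{1+abx}{(1+ax)^2}=(\theta^{-2}-1)+\alpha h(x)+w^2\phi_b(x).$$

In limit I with $\Omega\to0$ we have $x\to\infty$, by the continuity noted in section 3.1. All terms above are nonnegative, and each equals its counterpart in (3.2) up to a factor $1+o(1)$.

Let $\Lambda(x)$ be the ratio of the left to the right side of (3.2), and $\hat x$ the root. Then $\Lambda(\hat x)=1$ and $\Lambda(x)\to1$. The function $x\Lambda(x)$ is decreasing, so $\hat x/x$ lies between $1$ and $\Lambda(x)$. Hence $x\sim\hat x$.

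### A.2. Master curves for $p\to0$

Equation (2.3) says that $\mathcal C=m(q)$ with

$$q=\frac{g^2}{1+x}+\frac{p^2}{(1+ax)^2}+\frac{\Omega^2}{(1+bx)^2}.$$

As $x\le x_0$, the ratio $(\Omega_*^2+\Omega^2)/q$ lies between $1$ and $(1+2x_0)^2$. The defining equation of $m$ shows that $m(q)$ decreases and $q\,m(q)$ increases with $q$. Thus, for all $\Omega$,

$$1\le\frac{\mathcal C(\Omega)}{m(\Omega_*^2+\Omega^2)}\le(1+2x_0)^2. \tag{A.2}$$

In limit II we have $\mathcal C(0)\to\infty$, so (2.3) gives

$$\frac{x_0}{1+x_0}\le1-\frac{\alpha\,\mathcal C(0)}{1+\mathcal C(0)}\to0 .$$

The ratio in (A.2) therefore tends to one uniformly. Moreover $|m-\hat m|\le1$, because $d\mapsto-d+\sqrt{d^2+4q}$ is $2$-Lipschitz. Since $\mathcal C\to\infty$ as $\Omega\to0$, this proves (3.3).

In limit III, $h(x)\to1+x$ for each $x>0$. The left side of (3.1) converges pointwise to that of (3.4), which increases strictly from $\alpha<1$ to infinity. So the roots converge.

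## Appendix B. Scaling analysis: timescales and amplitudes

### B.1. Relaxation times

By definition $\mathcal T^2=-\partial\ln\mathcal C/\partial(\Omega^2)$ at $\Omega=0$. Differentiating (3.1) gives the exact formula

$$g^2\mathcal T^2=\frac{\phi_b(x_0)}{x_0\,[\alpha h'(x_0)+\gamma^{-2}\phi_a'(x_0)]}, \tag{B.1}$$

where

$$\phi_a'(x)=\frac{1+bx}{(1+ax)^3},\qquad h'(x)=1+\frac{g^2(1-g^2)}{(g^2+x)^2}.$$

In limits I and III we have $h'(x_0)\to1$, which gives (3.5) and (3.10). The special cases of (3.5) follow from (3.2) at $\Omega=0$.

* For (3.6), $x_0\sim(4\alpha)^{-1/3}$.
* For (3.7), $x_0$ is asymptotic to the root $x$ of $b/(ax)-\alpha x=2a\,\delta\gamma$, by the argument of A.1. At this root, (3.5) reduces to $p^2\mathcal T^2\sim(a/b)^2/[b/(ax)+\alpha x]$, and $[b/(ax)+\alpha x]^2=4a^2\delta\gamma^2+4\alpha b/a$.
* For (3.8), $bx_0\to z$.

For $\eta=-1$, eliminate $\alpha$ between (3.4) and (3.10). The limit in (3.10) becomes

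$$\left(\frac{1+x}{1+2x}\right)^2\frac1{\gamma^2+(1+x)^2}.$$

This decreases with $x$, and so increases with $\alpha$.

In limit II we differentiate (2.3) instead:

$$\mathcal T^{-2}=(1+bx_0)^2\left[\frac{\alpha}{(1+\mathcal C(0))^2}+\frac{g^2}{(1+x_0)^2}+\frac{p^2(1-ax_0)}{(1+ax_0)^3}\right]\sim\mathcal C(0)^{-2}+\Omega_*^2 .$$

With (3.3) this is (3.9).

### B.2. Correlation functions

A rescaled spectrum $f$ is even and decreases to zero on $[0,\infty)$. By the second mean value theorem,

$$\Big|\int_R^\infty f(v)\cos(vt)\,dv\Big|\le\frac{2f(R)}{|t|}.$$

On $[0,R]$ bounded convergence applies. Each master curve vanishes at infinity, so taking the scaling limit and then $R\to\infty$ proves the statement of section 3.5.

### B.3. Equal time posterior variance for $\gamma\to\gamma_c$ and $\alpha\to0$

We have $\mathcal C_0=(\pi g)^{-1}\int_0^\infty x\,dw$. For $\gamma\le\gamma_c$, equations (3.1) and (A.1) give

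$$w^2\phi_b(x)\le\frac{1+abx}{(1+ax)^2}, \tag{B.2}$$

with equality at $\alpha=\delta\gamma=0$.

For $\eta=1$, it follows that $x$ is dominated by the critical spectrum, to which it converges pointwise. Integrating the inverse function of that spectrum, and using $g\to p/2$,

$$\mathcal C_0\to\frac2{\pi p}\int_0^\infty\frac{dx}{(1+2x)\sqrt{x(1+x)}}=\frac1p .$$

For fixed $|\eta|<1$, (B.2) and $ab\le1$ give $xw^2\le\max(1,b/a)^2$. Put $x=x_0y$ and $w^2=b^3v^2/(ax_0)$. Then $y\le\min(1,\text{const}/v^2)$, which is integrable.

By (3.2) at $\Omega=0$, the limit points of $\mu$ lie in $[0,1]$. Along any sequence on which $\mu$ converges, (3.2) shows that $y$ converges at fixed $v$ to the positive root of

$$1/y=1-\mu+\mu y+v^2 .$$

Dominated convergence and $\int_0^\infty y\,dv=\int_0^1v\,dy$ now give (3.11).

### B.4. Equal time posterior variance for $p\to0$

In limit II, use (A.2) together with $|m-\hat m|\le1$ for $\Omega\le1$ and $m\le\Omega^{-2}$ for $\Omega\ge1$. Dominated convergence gives

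$$\pi\,\mathcal C_0=(1+O(x_0))\left[\int_0^1\hat m(\Omega_*^2+\Omega^2)\,d\Omega+\text{const}+o(1)\right], \tag{B.3}$$

where the constant is independent of all parameters. Now

$$\hat m(q)=\frac{(1-\alpha)_+}{q}+\frac{2}{|\delta\alpha|+\sqrt{\delta\alpha^2+4q}} .$$

The first term integrates to $\pi(1-\alpha)_+/(2\Omega_*)+O(1)$. With $d=|\delta\alpha|+\Omega_*$, the second lies between $1/(\Omega+d)$ and $1/\max(\Omega,d/2)$, so it integrates to $\ln(1/d)+O(1)$. This proves (3.13).

In limit III, $x_0$ stays bounded, and (3.1) gives $x\le\min\{x_0,(1+2x_0)^2/w^2\}$. Dominated convergence proves (3.14).

## Appendix C. Long observation windows

We check that (2.2) requires no stability assumption. Fix $N$ and $M\ge1$. Start the network from a known state at time $-T$ and observe it on $[-T,T]$.

Subtract from $\mathbf x^{\rm b}$ its response to the initial state and to the observed path. What remains solves $\mathcal Lf=\boldsymbol\xi^{\rm b}$ with $f(-T)=0$, where $\mathcal L=\partial_t+p-J$. The data are equivalent to $Kf+\boldsymbol\xi^{\rm s}$. Precisions add under Gaussian conditioning, so the posterior covariance $\Gamma_T$ is the reproducing kernel of the form

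$$Q_T(f,f)=\int_{-T}^T\big(|\mathcal Lf|^2+|Kf|^2\big)\,dt$$

on functions with $f(-T)=0$ and $\|f\|^2:=\int(|f|^2+|f'|^2)\,dt<\infty$. In other words, for a fixed vector $e$ and time $t'$, the function $\psi_T=\Gamma_T(\cdot,t')e$ satisfies $Q_T(\psi_T,f)=e\cdot f(t')$.

Almost surely, $Q_T(f,f)\ge\kappa\|f\|^2$ with $\kappa>0$ independent of $T\ge1$. For $g=0$ this follows by expanding $|f'+pf|^2$. For $g>0$, almost surely $J$ has simple eigenvalues and $K$ annihilates none of its eigenvectors. Hence $\int_0^1|Ke^{(J-p)t}v|^2dt$ is positive definite in $v$. On any unit interval, $f$ is a solution of $\mathcal Lf=0$ plus a remainder controlled by $\int|\mathcal Lf|^2$. This gives the bound on that interval, and we sum over intervals.

In both cases $H(\Omega)$ is invertible for all real $\Omega$. The function

$$\psi(t)=\frac1{2\pi}\int_{-\infty}^\infty H(\Omega)^{-1}e\;\exp[\mathrm i\Omega(t-t')]\,d\Omega$$

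has finite norm on the line and satisfies $Q_\infty(\psi,f)=e\cdot f(t')$.

Let $\chi$ equal one on $[-T+1,T-1]$, fall linearly to zero at $\pm T$ and vanish beyond. Then $\|\chi\psi-\psi\|\to0$ as $T\to\infty$. Any test function on the window extends to the line with comparable norm, so

$$Q_T(\chi\psi-\psi_T,f)=o(1)\,\|f\| .$$

Taking $f=\chi\psi-\psi_T$ shows that this difference tends to zero in norm, and hence uniformly. Thus $\Gamma_T(t,t')$ converges to the inverse Fourier transform of $H^{-1}$.
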